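# Optimal Size of Inverse Autoregressive Flows for Explicit Densities and Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large an inverse autoregressive flow must be to approximate a distribution to a given accuracy. First, we prove an error bound that holds for every target density in dimension $m\ge2$. Three affine layers with $N$ weights reach a total variation error controlled by the target's modulus of smoothness at scale $N^{-2/m}$. We also bound the Wasserstein error and the variational gap, and we cover weights of finite precision. Second, we show that the resulting rates are optimal up to constant factors, even among flows of any depth and non-invertible rectifier networks. In the worst case, requiring affine and invertible layers therefore costs only a constant factor in size.

## 1 Introduction

A variational autoencoder is trained through a lower bound $\mathcal L$ on the log likelihood. The slack in this bound is the error of the approximate posterior:
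$$\log p(x)-\mathcal L(x)=\mathrm{KL}\big(q(z|x)\,\|\,p(z|x)\big).\tag{1}$$
Inverse autoregressive flows (IAF; Kingma et al., 2016) reduce it by passing noise through affine layers
$$z_i\mapsto \sigma_i(z_{<i})\,z_i+t_i(z_{<i}),\qquad \sigma_i>0.\tag{2}$$
The *conditioners* $\sigma_i,t_i$ are neural networks, and the order of the coordinates may change between layers.

Huang et al. (2017, Proposition 1) proved that autoregressive networks applied to uniform noise can converge in distribution to any law with a positive continuous density on an open set. Their argument gives no rate, and its networks need not be invertible. They suggest that invertibility, and the affine form in particular, reduce flexibility.

Later work went in two directions. The first concerns invertible architectures. Universality in distribution holds for monotone neural layers (Huang et al., 2018) and for affine couplings with linear layers (Teshima et al., 2020). Ishikawa et al. (2023) extend this theory to total variation. Koehler et al. (2021) obtain Wasserstein universality with three affine couplings in even dimension. Draxler et al. (2024) treat well-conditioned couplings, and Gu et al. (2025) sketch $L^1$ universality for three autoregressive blocks. These results do not determine the size of the conditioners.

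The second direction concerns rates. They are known for maps that are nonlinear in the updated coordinate (Zech & Marzouk, 2022; Baptista et al., 2025; Lui et al., 2026). For non-invertible rectifier generators with $N$ weights, Yang et al. (2022) obtain Wasserstein error $O(N^{-1/m})$ for every law on a cube; see also Perekrestenko et al. (2021). Real weights can double the exponent in function approximation (Yarotsky, 2018; Siegel, 2023) and, up to logarithms, in memorization (Vardi et al., 2022). Applying these results to a sampler controls neither its invertibility nor its density.

We make two contributions. The first is an error bound for affine IAF that applies to every density (Proposition 1). The second is a matching lower bound (Proposition 2). For $N$ weights of $b\ge\log_2N$ bits each, put
$$n=N\min(b,N),\qquad \delta=n^{-1/m},\tag{3}$$
so that $n=N^2$ for real weights. The optimal worst-case errors are as follows.

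| Targets | Error | Exact order | Layers used |
|---|---|---|---|
| All laws on the cube | $W_1$ | $n^{-1/m}$ | 2 |
| Smoothness $\beta$ on the cube | $W_1$ | $n^{-(\beta+1)/m}$ | 2 |
| Smoothness $\beta$ on the cube | Total variation | $n^{-\beta/m}$ | 3 |
| Posteriors of smoothness $\beta$, as in Proposition 1(c) | Gap (1) | $n^{-2\beta/m}$ | 3 |

To our knowledge these are the first optimal size bounds for affine flows.

The proof borrows multiscale piecewise polynomial approximation (Birman & Solomyak, 1967; Alpert, 1993), sampling by nested intervals (Han & Hoshi, 1997), and bit extraction (Bartlett et al., 1998). Storing multiscale coefficients by bit extraction follows Siegel (2023). Encoding a cell in the coordinates read by the next layer follows Koehler et al. (2021). The main step is to arrange these tools so that a nonnegative, normalized density can be both sampled and evaluated while visiting each scale only once.

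## 2 Histogram Matching Code

Fix integers $m\ge2$ and $r\ge1$. Let $U$ be uniform on $Q=[0,1)^m$. We write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm on densities. Constants $C$ depend only on $m,r$, and on $B$ or $\beta$ where these occur.

A *network* is a directed acyclic graph. Each non-input node computes an affine function of its predecessors, optionally followed by $\rho(u)=\max(u,0)$. Its *weights* are all its coefficients and biases. A weight has *$b$ bits* if it is a multiple of $2^{-b}$ of absolute value at most $2^b$, and $b=\infty$ allows all reals.

A *flow* is a composition of layers (2) in which every $\sigma_i$ and $t_i$ is a network and every $\sigma_i$ is positive everywhere. Its *size* is its total number of weights. A flow $F$ is a homeomorphism of $\mathbb R^m$. The density of $F(U)$ at $F(u)$ is the reciprocal of the product of the scales applied to $u$.

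The *cost* of a map between bit strings is the number of $b$-bit weights needed to compute it exactly. We use three elementary facts.

- **(N1)** A Boolean gate has cost $O(1)$. By the usual simulation with circuits, a computation of time $K^{O(1)}$ has cost $K^{O(1)}$.
- **(N2)** Multiplication by $2^{\pm k}$ takes $O(k)$ weights. A weight of $O(b)$ bits can be replaced by $O(1)$ weights of $b$ bits.
- **(N3)** The ramp $\rho(2^\tau u+1)-\rho(2^\tau u)$ equals $\mathbf 1[u\ge0]$ unless $-2^{-\tau}<u<0$. Repeated comparison and subtraction therefore give the digits of $\lfloor2^Tu\rfloor$, for $|u|<2^R$, with $(R+T+\tau)^{O(1)}$ weights. The digits are correct unless $u$ lies strictly to the left of a point of $2^{-T}\mathbb Z$ by less than $2^{-\tau}$. Converting digits to a number is linear.

**Lemma 1. Lookup in a table of variable-length integers.** *Let $(a_i)$ be a list of at most $2^v$ integers with $|a_i|<2^v$ and $\sum_i\log_2(2+|a_i|)\le S$, where $v=O(b)$. Then $i\mapsto a_i$ has cost $O(S/b+\sqrt S)+v^{O(1)}$.*

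*Proof.* Replace $a_i$ by $2|a_i|+\mathbf 1[a_i<0]$. Write each entry in binary, followed by the terminating symbol 2. This uses $O(S)$ symbols.

Let $\ell=\min(b,\lceil\sqrt S\rceil)$. Group consecutive entries into blocks, closing a block once it has at least $\ell$ symbols. Pad every block with terminators to length $L=\ell+v+2$. There are $O(S/\ell+1)$ blocks. Store the block $s_1\dots s_L$ as the number $\sum_t s_t4^{-t}$.

The stored number $u$ of the block containing $i$, and the first index $i_0$ of that block, are step functions of the integer $i$. One ramp per block computes both. Set $k=i-i_0$ and $a=0$, and repeat the following $L$ times:
$$\begin{aligned}
s&\leftarrow \mathbf 1[4u\ge1]+\mathbf 1[4u\ge2], & u&\leftarrow4u-s,\\
\chi&\leftarrow\rho\big(1-|k|-\mathbf 1[s\ge2]\big), & a&\leftarrow a+\rho\big(a+s-2^{v+2}(1-\chi)\big),\\
k&\leftarrow k-\mathbf 1[s\ge2].
\end{aligned}$$
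Here $s$ is the next symbol. The flag $\chi$ is 1 exactly while the digits of entry $i$ are being read. In that case $a$ becomes $2a+s$, and otherwise it is unchanged. So $a$ ends as the required entry.

All compared numbers are multiples of $4^{-L}$, so ramps compute the indicators exactly. Each round uses $O(1)$ weights of $O(L)=O(b)$ bits. Facts (N2) and (N3) give the stated cost. ∎

A *cell of level $j$* is a dyadic subcube of $Q$ of side $2^{-j}$. Below, "polynomial" means a polynomial of degree less than $r$ in each variable. For a measure $\mu$, let $\Pi_j\mu$ be the function that is a polynomial on each level-$j$ cell and has there the same integrals against polynomials as $\mu$. Equivalence of norms in finite dimension gives $\|\Pi_j\mu\|\le C\|\mu\|$.

The modulus of smoothness of a function $f$ on $Q$ is
$$\omega_r(f,t)_s=\sup_{|e|\le t}\Big\|\sum_{i=0}^r(-1)^i\binom ri f(\cdot+ie)\Big\|_{L^s},$$
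where the norm is over points at which all arguments lie in $Q$. For $s\in\{1,\infty\}$ and integers $k\ge1$, we use Whitney's estimate and the dilation inequality (see DeVore & Popov, 1988):
$$\|f-\Pi_jf\|_{L^s}\le C\omega_r(f,2^{-j})_s,\qquad \omega_r(f,kt)_s\le k^r\omega_r(f,t)_s.\tag{4}$$

Given an integer $1\le J\le b$, set
$$K=(6r+2m)J,\qquad h=2^{-K},\qquad T=(m+1)K.$$
We will store data down to level $J$ and sample at the much finer level $K$.

A *code of cost $S$* is a partition of $[0,1)$ into possibly empty intervals $I_c=[a_c,a_c+w_c)$, one for each level-$K$ cell $c$. The endpoints must lie in $2^{-T}\mathbb Z$, and each of the maps
$$c\mapsto(a_c,w_c),\qquad \lfloor2^Tx\rfloor\mapsto\text{the cell }c\text{ with }x\in I_c$$
must have cost at most $S$. The code's histogram density $\bar w$ equals $w_c/h^m$ on $c$.

**Lemma 2. A short code that matches the target at every scale.** *Let $\mu$ be a probability measure on $Q$, and let $\varepsilon\in[2^{-rJ},1]$ be a power of two. Suppose that $\varepsilon=1$, or that $\mu$ has a density $f$ with $\omega_r(f,2^{-J})_1\le\varepsilon$. There is a code of cost at most $C(2^{Jm}/b+2^{Jm/2}+J^C)$ with these properties.*

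1. *Every law $\nu$ on $Q$ with cell masses $w_c$ satisfies $W_1(\nu,\mu)\le C2^{-J}\varepsilon$.*
2. *$\|\bar w-\mu\|\le C\varepsilon$ and $\bar w\le C2^{Jm}$.*
3. *If $f$ is continuous, $1/B\le f\le B$, and $\omega_r(f,2^{-J})_\infty\le\varepsilon\le\varepsilon_0$, then $\|\bar w-f\|_\infty\le C\varepsilon$. Here $\varepsilon_0>0$ depends only on $m,r,B$.*

*Proof.* **Quantization.** In this proof replace $\Pi_0\mu$ by the constant 1. The hypotheses and (4) give
$$\|\mu-\Pi_j\mu\|\le C\varepsilon2^{r(J-j)}\qquad(0\le j\le J).\tag{5}$$
For $j=0$ this uses $\varepsilon2^{rJ}\ge1$.

Consider the functions on $Q$ that have integral zero and are polynomial on each level-1 cell. Fix a basis $\psi_1,\dots,\psi_d$ of this space with rational coefficients. Transfer it to each cell $c$ by translation and dilation of the argument, obtaining functions $\psi_{c,i}$ supported on $c$. On a cell of level $j<J$ we can write
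$$\Pi_{j+1}\mu-\Pi_j\mu=\sum_i\theta_{c,i}\psi_{c,i},\qquad |c|\sum_i|\theta_{c,i}|\le C\int_c|\Pi_{j+1}\mu-\Pi_j\mu|.$$

Put $e_j=\varepsilon4^{j-J}$, and let $a_{c,i}$ be an integer nearest to $\theta_{c,i}/e_j$. By (5), the average of $|a_{c,i}|$ over the cells of level $j$ is at most $C2^{(r+2)(J-j)}$. Hence every $a_{c,i}$ has $O(J)$ digits. Jensen's inequality also gives
$$\sum_{c\text{ of level }j}\ \sum_i\log_2(2+|a_{c,i}|)\le S_j:=C2^{jm}(J-j).\tag{6}$$

Define
$$g_j=1+\sum_{l<j}\ \sum_{c\text{ of level }l}\ \sum_ie_la_{c,i}\psi_{c,i},\qquad g=g_J,\qquad g(c)=\int_cg.$$
The rounding errors sum geometrically, so $\|g_j-\Pi_j\mu\|_\infty\le Ce_j$. In particular $\|g-\mu\|\le C\varepsilon$. Since each $\psi_{c,i}$ has integral zero, $g(Q)=1$, and $g(c)=\int_cg_j$ for cells of level $j\le J$. Therefore, at every level $j$,
$$\sum_{c\text{ of level }j}|g(c)-\mu(c)|\le C\varepsilon\min(1,4^{j-J}).\tag{7}$$

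**Positivity.** The function $g$ may be negative. We correct this from the root downward. Set $\pi(Q)=1$, and for each child $c'$ of $c$ set
$$\pi(c')=\pi(c)\,\frac{g(c')_+}{\sum_{c''\text{ child of }c}g(c'')_+},\tag{8}$$
with $\pi(c')=0$ if $\pi(c)=0$.

By induction, $\pi(c)\le g(c)_+$ for every cell. Indeed, if $\pi(c)>0$, the denominator in (8) is at least $g(c)\ge\pi(c)$. At each level $\pi$, $g$ and $\mu$ have total mass one, and $\mu\ge0$. It follows that
$$\sum_c|\pi(c)-\mu(c)|=2\sum_c(\pi(c)-\mu(c))_+\le2\sum_c(g(c)-\mu(c))_+=\sum_c|g(c)-\mu(c)|.\tag{9}$$
Thus the correction does not increase the error at any level.

**The code.** Assign $[0,1)$ to $Q$. Split the interval of each cell among its children, in a fixed order, with lengths $\pi(c')$. At level $K$, round all endpoints up to $2^{-T}\mathbb Z$. This defines $I_c$, with $|w_c-\pi(c)|\le h^{m+1}$. A point $x$ lies in $I_c$ exactly when $2^{-T}\lfloor2^Tx\rfloor$ lies in the unrounded interval.

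Each of the two maps of the code is computed by one descent of the tree. At level $j$, keep the current cell $c$, its unrounded interval, and the polynomial $g_{\min(j,J)}|_c$. If $j<J$, look up the $d$ integers $a_{c,i}$. These data determine $g(c')$ and the interval of every child. Continue to the child that contains the given cell, or whose interval contains the given point.

The numbers $g(c')$ are rationals with $O(K)$ digits. The endpoints have $O(K^2)$ digits, because the product of the denominators along the path is a common denominator. By (N1), everything except the lookups has cost $K^{O(1)}$. Each table is read once, so by Lemma 1 and (6) the lookups cost at most
$$C\sum_{j<J}\big(S_j/b+\sqrt{S_j}+J^C\big)\le C\big(2^{Jm}/b+2^{Jm/2}+J^{C+1}\big).$$

**Errors.** The cell averages of a 1-Lipschitz function converge uniformly to it, and change by at most $C2^{-j}$ from level $j-1$ to level $j$. Kantorovich duality therefore gives
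$$W_1(\nu,\mu)\le C\sum_{j\ge1}2^{-j}\sum_{c\text{ of level }j}|\nu(c)-\mu(c)|.$$
For $j\le K$, the inner sum is at most $h$ plus the right side of (7), by (9). For $j>K$ it is at most 2. The total is at most $C(2^{-J}\varepsilon+h)$, which proves property 1.

Let $\bar g$ and $\bar\pi$ be the level-$K$ histograms of $g$ and $\pi$. Norm equivalence for polynomials on level-$J$ cells gives
$$\|\bar g-g\|_{L^s}\le C2^{J-K}\|g\|_{L^s}\quad(s=1,\infty),\qquad \|g\|_\infty\le C2^{Jm}.$$
Since $\bar\pi\le\bar g_+$, the argument of (9) yields $\|\bar\pi-\mu\|\le\|\bar g-\mu\|\le C\varepsilon$. Also $|\bar w-\bar\pi|\le h$. This proves property 2.

Under the assumptions of property 3, (4) gives $\|g-f\|_\infty\le C\varepsilon$. For small $\varepsilon_0$ this makes $g$ positive, so (8) gives $\bar\pi=\bar g$. The estimate above with $s=\infty$ completes the proof. ∎

## 3 Inverse Autoregressive Flows as Optimal Posterior Approximator

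We now turn a code into a flow. Index the level-$K$ cells by $c=(k_1,\dots,k_m)$, with $0\le k_i<2^K$.

A *frame* is an increasing family of disjoint intervals $D_k=[\alpha_k,\alpha_k+\lambda_k)\subset[-K,K]$, for $0\le k<2^K$. We require $\lambda_k\ge h/2$, and endpoints that are multiples of $h^3$ and computable from $k$ in time $K^{O(1)}$. Write $D_c=\prod_iD_{k_i}$. The *standard frame* is $D_k=[kh,(k+1)h)$, for which $D_c=c$.

**Lemma 3. From a code to affine layers.** *Given a frame and a code of cost $S$, there are boxes $B_c\subset D_c$ with $|B_c|\ge(1-h)|D_c|$, a random vector $Z=Z(U)$ with density*
$$q^\circ=\sum_cw_c\,\mathbf 1_{B_c}/|B_c|,$$
*and a three-layer flow $F$ of size at most $CS+K^C$ with the following properties. If $q$ is the density of $F(U)$, then outside an event of probability at most $2^{-K^2}$,*
$$F(U)=Z\quad\text{and}\quad q(F(U))=q^\circ(Z).$$
*Moreover, $|F(U)|\le2^{CK}$ and $|\log q(F(U))|\le CK$ always.*

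*There is also a two-layer flow, with the same bounds on size and on $|F(U)|$, that agrees outside such an event with a random vector having cell masses $w_c$.*

*Proof.* Suppose $U_1\in I_c$. Let $s_c$ be $\lambda_{k_1}/w_c$ rounded down to a multiple of $h^3$. Since $\lambda_{k_1}/w_c\ge h/2$, the relative rounding error is at most $2h^2\le h$. Apply the following layers.

1. Read $c$ from $z_1$. For $i\ge2$, set
$$z_i\leftarrow\lambda_{k_i}z_i+\alpha_{k_i}+4Kk_1\mathbf 1[i=2].$$
2. Read $c$ from $(z_2,\dots,z_m)$, and set
$$z_1\leftarrow s_c(z_1-a_c)+\alpha_{k_1}.$$
3. Read $k_1$ from $z_1$, and set $z_2\leftarrow z_2-4Kk_1$.

In the second layer, the multiple of $4K$ nearest to $z_2$ reveals $k_1$. After this offset is subtracted, binary search in the frame reveals $k_2,\dots,k_m$. In the third layer $z_1\in D_{k_1}$, so binary search applies again.

The first and third layers are autoregressive in the natural order, and the second in the reverse order. Together they map $I_c\times[0,1)^{m-1}$ affinely onto a box $B_c\subset D_c$ with $|B_c|\ge(1-h)|D_c|$. The product of the scales is $|B_c|/w_c$. Let $Z$ be the output, and put $B_c=D_c$ when $w_c=0$.

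It remains to implement the conditioners by networks. Since $T\ge3K$, they depend only on the digits of their inputs down to $2^{-T}$. Their values are dyadic numbers with $O(K)$ digits. Extract the input digits by (N3), apply the maps of the code and the arithmetic above by (N1), and convert the answers to numbers. Finally, use rectifiers to clip the scales to $[2^{-CK},2^{CK}]$ and the shifts to $[-2^{CK},2^{CK}]$. For large $C$ this leaves the intended values unchanged. It makes the scales positive everywhere and gives the two bounds that hold for all $U$.

Along the intended trajectory, the input of each layer has density at most $2^{CK}$ and lies in a box of side $2^{CK}$. So the probability that some coordinate of some input lies within $2^{-\tau}$ of $2^{-T}\mathbb Z$ is at most $2^{C'K-\tau}$. Take $\tau=K^2+\lceil C'K\rceil$. Outside this event all digits are correct, and the flow follows the intended trajectory with the intended scales. Its size is at most $CS+K^C$.

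For two layers, first read $c$ from $z_1$ and set
$$z_i\leftarrow h^2z_i+hk_i+h^2k_1\mathbf 1[i=2]\qquad(i\ge2).$$
Then read $k_1$ from the digits of $z_2$ and set $z_1\leftarrow hz_1+hk_1$. The output lies in $c$. The implementation is the same. ∎

Let $\varphi$ be the standard normal density on $\mathbb R^m$, and let $\Phi$ apply the standard normal distribution function to each coordinate. Every density on $\mathbb R^m$ can be written as
$$p=\varphi\cdot(f\circ\Phi)\tag{10}$$
for a density $f$ on $Q$. When $p$ is a posterior under the prior $\varphi$, the factor $f\circ\Phi$ is its normalized likelihood.

**Proposition 1. Affine IAF with an error bound for any density.** *Let $N\ge N_0(m,r)$ and $\log_2N\le b\le\infty$, and let $\delta$ be as in (3). In each case below there is a flow $F$ with at most $N$ weights of $b$ bits such that the density $q$ of $F(U)$ satisfies the stated bound.*

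*(a) Let $\mu$ be any probability measure on $Q$. Put $\eta=\omega_r(f,\delta)_1+\delta^r$ if $\mu$ has a density $f$, and $\eta=1$ otherwise. Two layers achieve*
$$W_1(q,\mu)\le C\delta\eta.$$
*Three layers achieve this bound together with $\|q-\mu\|\le C\eta$.*

*(b) For any density $p$ on $\mathbb R^m$, written as in (10), three layers achieve*
$$\|q-p\|\le C\big(\omega_r(f,\delta)_1+\delta^r\big).$$

*(c) If in addition $f$ is continuous and $1/B\le f\le B$, three layers achieve*
$$\mathrm{KL}(q\,\|\,p)\le C\big(\omega_r(f,\delta)_\infty+\delta^r\big)^2.$$

*Proof.* Replace $b$ by $\min(b,N)$. Choose $J$ maximal with $2^{Jm}\le\kappa Nb$, where $\kappa>0$ is a small constant. For large $N$ we have $1\le J\le b$. The flows obtained from Lemmas 2 and 3 have size at most
$$C\big(\kappa N+\sqrt\kappa\,N+(\log N)^C\big).$$
This is at most $N$ if $\kappa$ is small and $N_0$ is large. Also $\delta\le2^{-J}\le C\delta$.

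Let $\varepsilon$ be the least power of two that is at least $\omega_r(f,2^{-J})_s+2^{-rJ}$, capped at 1. Take $s=1$ in (a) and (b), and $s=\infty$ in (c). If there is no density, take $\varepsilon=1$. By (4), it suffices to prove the bounds with $\varepsilon$ in place of the modulus expressions.

**(a)** Use the standard frame. Replacing $Z$ by $F(U)$ costs at most $2^{CK-K^2}\le Ch$ in both $W_1$ and total variation. Property 1 of Lemma 2 now gives the Wasserstein bounds. For three layers, $\|q^\circ-\bar w\|\le2h$, so property 2 gives the total variation bound.

**(b)** Let $G_k=\Phi^{-1}([kh,(k+1)h))$ and $G_c=\prod_iG_{k_i}$. Each bounded $G_k$ has length at least $2h$ and lies in $[-\sqrt{2K},\sqrt{2K}]$. Choose $D_k\subset G_k$ with endpoints in $h^3\mathbb Z$ and within $3h^3$ of those of $G_k$. Bisection and the Taylor series of $\Phi$ find such endpoints in time $K^{O(1)}$. For the two unbounded intervals take $[-K,-K+1)$ and $[K-1,K)$. This is a frame.

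Call a cell *central* if it lies in $[\sqrt h,1-\sqrt h]^m$. In one dimension, Mills' inequality gives
$$\Big|\frac{d}{du}\log\varphi(\Phi^{-1}(u))\Big|\le\frac1{\min(u,1-u)}.$$
So $\log\varphi$ varies by at most $m\sqrt h$ on $G_c$ when $c$ is central. Let $\Omega$ be the union of the boxes $B_c$ over central cells, and put $\tilde q=\varphi\cdot(\bar w\circ\Phi)$. On central cells $\int_{G_c}\varphi=h^m$ and $|B_c|\ge(1-Ch)|G_c|$. The other cells have total volume at most $2m\sqrt h$. Hence
$$q^\circ=(1+O(\sqrt h))\,\tilde q\ \text{ on }\Omega,\qquad \int_{\Omega^c}\varphi\le C\sqrt h,\qquad \int_{\Omega^c}(q^\circ+\tilde q)\le C\sqrt h\,\|\bar w\|_\infty.\tag{11}$$
By property 2, the last bound is at most $C2^{Jm}\sqrt h=C2^{-3rJ}$. Thus $\|q^\circ-\tilde q\|\le C\varepsilon$. Finally, $\|\tilde q-p\|=\|\bar w-f\|\le C\varepsilon$ and $\|q-q^\circ\|\le2^{1-K^2}$.

**(c)** If $\varepsilon>\varepsilon_0$, the identity flow suffices, since its divergence from $p$ is at most $C$. Otherwise use the frame from (b). By property 3 and (11), $q^\circ/p=1+O(\varepsilon)$ on $\Omega$, and both $q^\circ$ and $p$ give mass at most $C\sqrt h$ to $\Omega^c$. Wherever $q^\circ>0$ we have $|\log(q^\circ/p)|\le CK^2$. Using $t\log t-t+1\le(t-1)^2$ on $\Omega$, we obtain
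$$\mathrm{KL}(q^\circ\|p)=\int\Big(q^\circ\log\frac{q^\circ}p-q^\circ+p\Big)\le C\varepsilon^2+CK^2\sqrt h\le C\varepsilon^2.$$
The random variables $\log(q/p)(F(U))$ and $\log(q^\circ/p)(Z)$ are bounded in absolute value by $2^{CK}$. They agree outside an event of probability at most $2^{-K^2}$. Their expectations therefore differ by at most $Ch\le C\varepsilon^2$. ∎

Since $\omega_r(f,\delta)_1\to0$ for every integrable $f$, part (b) gives convergence in total variation for every density. In particular it covers all targets of Huang et al. (2017).

For $0<\beta<r$, Hölder densities and Sobolev $W^{\beta,1}$ densities of order $\beta$ satisfy $\omega_r(f,t)_1=O(t^\beta)$. So do densities of bounded variation, with $\beta=1$. Parts (a) and (b) thus allow zeros, jumps and disconnected supports.

Two layers are the minimum for convergence in distribution, because one layer leaves its first coordinate uniform on an interval. The Wasserstein bound also holds for a single non-invertible autoregressive network, as in the original proposition: read $c$ from $U_1$ and output a corner of $c$.

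## 4 Matching Lower Bound

For $0\le\beta\le r$, let $\mathcal H_\beta$ consist of the continuous densities on $Q$ with $\frac12\le f\le\frac32$ and $\omega_r(f,t)_\infty\le t^\beta$ for all $t>0$. By a *generator* we mean a flow with any number of layers, or any network from $\mathbb R^m$ to $\mathbb R^m$.

We count sign patterns as in Goldberg & Jerrum (1995). We use their form of the bound of Warren (1968): $M\ge N$ polynomials of degree at most $D$ in $N$ real variables take at most $(8eDM/N)^N$ sign patterns in $\{-1,0,1\}^M$.

**Proposition 2. No generator attains a better order.** *There is $c_0>0$ such that, for all $N\ge2$ and $\log_2N\le b\le\infty$, some $f\in\mathcal H_\beta$ has the following property. For every generator $G$ with at most $N$ weights of $b$ bits, the law $\nu$ of $G(U)$ satisfies*
$$W_1(\nu,f)\ge c_0\delta^{\beta+1},\qquad\|\nu-f\|\ge c_0\delta^\beta,\qquad\mathrm{KL}\big(\nu\,\|\,\varphi\cdot(f\circ\Phi)\big)\ge c_0\delta^{2\beta}.$$

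*Proof.* **Counting generators.** Fix $P$ input points and $P$ real thresholds. The *label* of a generator records the sign of each output coordinate minus each threshold, at each input. We claim that the number of labels is at most
$$\exp\big(C(n+N\log P)\big).\tag{12}$$
There are at most $\exp(CN\log N)$ architectures, and $N\log_2N\le n$. If $b\le N$, each architecture has at most $2^{CNb}$ choices of weights, which proves (12).

Otherwise $n=N^2$. Fix an architecture, an input, and one of the at most $2^N$ on/off patterns of the rectifiers. Every pre-activation and every output is then a polynomial in the weights. It is computed in $O(N)$ operations, so its degree is at most $2^{CN}$. Over all inputs and patterns, collect the pre-activations and the outputs minus thresholds. This gives at most $2^{CN}P^2$ polynomials. Their signs determine the actual rectifier patterns, node by node, and hence the label. Warren's bound proves (12).

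**Separated targets.** Let $k=\lceil A/\delta\rceil$, where $A\ge2$ is a constant chosen below. Divide $Q$ into $k^m$ equal cubes. Fix a nonzero smooth function $\psi$ with integral zero and compact support in the interior of $Q$. Let $\psi_i$ be its copy on cube $i$, obtained by translating and dilating the argument. For $s\in\{\pm1\}^{k^m}$, put
$$f_s=1+a\,k^{-\beta}\sum_is_i\psi_i.$$
We have $\omega_r(f_s,t)_\infty\le Ca\,k^{-\beta}\min(1,(kt)^r)$. So $f_s\in\mathcal H_\beta$ for a small constant $a>0$.

The Varshamov–Gilbert bound gives a set $\mathcal S$ of at least $e^{k^m/8}$ sign vectors with pairwise Hamming distance at least $k^m/4$. For distinct $s,s'\in\mathcal S$, let $\chi_{s,s'}=\sum_i(s_i-s_i')\psi_i$. This function is bounded by $C$, is $Ck$-Lipschitz on $\mathbb R^m$, and satisfies
$$\int\chi_{s,s'}(f_s-f_{s'})\ge8\gamma k^{-\beta},\qquad\gamma=a\|\psi\|_{L^2}^2/8.\tag{13}$$

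**Separated labels.** Suppose that for every $s\in\mathcal S$ some generator $G_s$ violates one of the three inequalities for $f_s$. Put $H_s=G_s$ if it violates the first or second, and $H_s=\Phi\circ G_s$ otherwise. In the latter case, Pinsker's inequality puts the law of $H_s(U)$ within $\sqrt{2c_0}\,\delta^\beta$ of $f_s$ in total variation norm. If $c_0$ is small in terms of $A$, then in every case
$$\Big|\mathbf E\,\chi_{s,s'}(H_s(U))-\int\chi_{s,s'}f_s\Big|\le\gamma k^{-\beta}.$$

By Hoeffding's inequality and a union bound over at most $4^{k^m}$ pairs, there are $Ck^{m+2\beta}$ input points whose empirical averages approximate all these expectations within $\gamma k^{-\beta}$. By (13), for each pair $s\ne s'$ one of these points $u$ satisfies
$$|\chi_{s,s'}(H_s(u))-\chi_{s,s'}(H_{s'}(u))|\ge4\gamma k^{-\beta}.\tag{14}$$

Take $Ck^{\beta+1}$ equally spaced thresholds in $[0,1]$, including both endpoints. Suppose two points have the same signs relative to all thresholds in every coordinate. Then either both lie outside the interior of $Q$, where $\chi_{s,s'}=0$, or their distance is at most $\sqrt m$ times the spacing. For large $C$, both alternatives are incompatible with (14). Hence the maps $H_s$ have distinct labels.

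Comparing $\Phi\circ G$ with a threshold in $(0,1)$ is the same as comparing $G$ with its preimage, and the comparisons with 0 and 1 are constant. So (12) applies to both kinds of $H_s$, and
$$A^mn/8\le k^m/8\le C(n+N\log k)\le Cn(1+\log A).$$
The constants here do not depend on $A$ or $c_0$. Choosing $A$ large, and then $c_0$ small, gives a contradiction. ∎

On $\mathcal H_\beta$, the modulus expressions in Proposition 1 are at most $2\delta^\beta$. The two propositions therefore match and give the table in the introduction. Its first row uses the case $\beta=0$.

## 5 Discussion and Future Work

We first replaced the convergence statement of Huang et al. (2017) by an error bound for each target, attained by invertible affine layers with an explicit density. We then showed that the resulting worst-case rates cannot be improved by adding layers or by dropping invertibility. High precision is needed only for the fastest rates: with $b=\lceil\log_2N\rceil$, the same construction is optimal, with $n$ of order $N\log N$.

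These are results on representation, and they do not show that gradient training finds the flows. The constants grow quickly with $m$, and the conditioners have large Lipschitz constants. It would be useful to know the optimal size when each layer must be well conditioned, and how conditional independence in the posterior reduces the dependence on dimension.
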